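# Spectral Learning of Latent-Variable PCFGs with Outside Features at Only Some Non-Terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral algorithm of Cohen et al. (2012) for latent-variable PCFGs needs inside and outside features that separate the hidden states of every non-terminal. We give an algorithm that needs separating inside features at the in-terminals, but outside features only on a known set $\mathcal G$ of them, possibly empty. Cut a tree at its $\mathcal G$-nodes, and call the largest Strahler number of a piece the *order* of the tree. From skeletal trees, the algorithm estimates in $L_1$ the probabilities of all trees with at most $N$ words and order at most $s$. For fixed $s$, its cost is polynomial in $N$, the model and feature dimensions, the inverse accuracy and the inverse singular values. It is quasi-polynomial in general. When $\mathcal G$ is empty, the sample size grows as $\xi^{-2s}$ in the inside singular value $\xi$, up to logarithms. If noisy parity is hard, no polynomial-time learner has a smaller exponent.

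## 1 Introduction

A latent-variable PCFG (L-PCFG) attaches a hidden state to every node of a parse tree (Matsuzaki et al., 2005; Petrov et al., 2006). These models are usually trained by EM, which may stop at a local optimum. Cohen et al. (2012) gave a spectral estimator with a sample complexity bound, their Theorem 3. The journal version (Cohen et al., 2014) bounds the $L_1$ error over trees of a given size.

Both results need two feature maps, one on inside trees and one on outside trees, whose cross-moment matrix is well conditioned at *every* non-terminal. If the outside features miss one direction at one non-terminal, the bounds are vacuous.

We show that outside features are needed only at enough non-terminals to interrupt repeated branching. Suppose the two-sided condition holds with singular value $\sigma$ on a known set $\mathcal G$. Suppose the other in-terminals have only inside features, with singular value $\xi$. Then the probabilities of trees with at most $N$ words and order at most $s$ can be learned to $L_1$ error $\epsilon$ with

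$$K^{O(s)}\,\sigma^{-O(1)}\,\xi^{-4s}\,\epsilon^{-4}$$

samples and operations, up to logarithms. Here $K$ bounds $N$ and the model and feature dimensions.

For example, if each rule has at most one in-terminal child outside $\mathcal G$, then $s=1$ for all trees, however deep or bushy. This includes the fully two-sided setting. In every case $s\le\log_2N$ suffices.

The paper develops the following results.

- *A stack form of the inside computation.* Section 5 splits a derivation into pieces, each generated with a stack of height at most $s+1$.
- *Least-squares charts.* Section 6.2 evaluates a piece by one least-squares problem. No cross-moment matrix is inverted outside $\mathcal G$.
- *Learned outside features.* Section 6.3 turns the directions that this problem leaves undetermined into new features. A third-order correction keeps the errors of lower pieces from being amplified.
- *Guarantees.* Section 7 states the sample complexity bound (Theorem 1). For $\mathcal G=\emptyset$ the exponent of $1/\xi$ improves to $2s$. Theorem 2 shows that this exponent is optimal for efficient learners if noisy parity is hard.

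## 2 Related Work

The closest work is Cohen et al. (2012, 2014), which builds on Hsu et al. (2009) and Foster et al. (2012). Cohen and Collins (2014) learn L-PCFGs under a pivot assumption on the features. One-sided conditions have been studied for sequence models. Jin et al. (2020) obtain polynomial sample complexity without an efficient algorithm, and Golowich et al. (2022) obtain quasi-polynomial time.

Several of our ingredients come from elsewhere. Solving a convex program at inference time to stop errors from compounding is an idea of Liu and Moitra (2024) and Golowich et al. (2025), whose learners make queries. Hefny et al. (2015) view past features as instrumental variables. Adding tests until a determinant stops growing follows Dani et al. (2008) and Jiang et al. (2017). Our correction is in the spirit of higher-order influence functions (Robins et al., 2008). The link between Strahler numbers and stack height is due to Ershov (1958).

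The lower bound starts from the parity HMM of Mossel and Roch (2006). It reuses one secret by linearity, as Applebaum et al. (2009) do.

## 3 Notation

We write $[n]=\{1,\dots,n\}$, $[[\cdot]]$ for an indicator, and $z_+=\max(z,0)$. The norm $\|\cdot\|$ is Euclidean on vectors and tensors, and spectral on matrices. The $m$-th largest singular value is $\sigma_m(\cdot)$.

With $K,s,\sigma$ as in Section 4, $X\lesssim Y$ means $X\le K^{Cs}\sigma^{-C}Y$ for an absolute constant $C$. Running times count arithmetic operations, SVDs and feature evaluations, and exclude reading the training trees.

## 4 L-PCFGs: Basic Definitions

The non-terminals $\mathcal N$ are divided into in-terminals $\mathcal I$ and pre-terminals $\mathcal P$. There are $m$ hidden states and $n$ words. The parameters are:

- rule probabilities $p(a(h)\to a'(h')\,a''(h''))$ for $a\in\mathcal I$;
- emission probabilities $p(a(h)\to w)$ for $a\in\mathcal P$;
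- root probabilities $\pi(a,h)$ for $a\in\mathcal I$.

This includes the factored parameterization of Cohen et al. (2012). We assume that generation from each $a(h)$ terminates almost surely. A *tree* is a skeletal tree, with states erased, and $p(t)$ is its probability.

Fix a set $\mathcal G\subseteq\mathcal I$ and integers $N\ge2$ and $1\le s\le\log_2N$.

**Definition 1.** Let $k*k'=\max(k,k')$ if $k\ne k'$, and let $k*k=k+1$. A node labelled in $\mathcal P\cup\mathcal G$ has *level* 0. Any other node has level $k*k'$, where $k,k'$ are the levels of its children. The *order* of a tree is the maximum of $k*k'$ over all its binary nodes. Let $\mathcal T_{N,s}$ be the set of trees with at most $N$ words and order at most $s$.

For $\mathcal G=\emptyset$ the order is the Strahler number, with leaves counted as 0. Enlarging $\mathcal G$ cannot increase it. So a tree with at most $N$ words has order at most $\log_2N$.

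Let $\phi$ and $\psi$ map inside and outside trees, respectively, to the unit ball of $\mathbb R^d$. Put $K=\max\{N,|\mathcal N|,m,n,d\}$.

To draw an *example* for $a$, draw a tree from $p$ and a uniform index in $[2N]$. If the node with that pre-order index exists and has label $a$, return its outside tree $O$ and inside tree $T$. Otherwise the example is void, and every statistic computed from it is zero. The index of a node depends only on its outside tree. Hence, given the node's state $h$, the tree $T$ is generated from $a(h)$ independently of $O$.

**Definition 2.** Column $h$ of $I^a$ is the mean of $\phi$ over trees generated from $a(h)$. Also $\Omega^a=\mathbf E[\phi(T)\psi(O)^\top]$, over examples for $a$.

Let $\xi,\sigma\in(0,1]$. We take $\sigma=1$ if $\mathcal G=\emptyset$, and $\xi=1$ if $\mathcal G=\mathcal I$.

**Condition 1.** $\sigma_m(I^a)\ge\xi$ for all $a\in\mathcal I\setminus\mathcal G$.

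**Condition 2.** $\sigma_m(\Omega^a)\ge\sigma$ for all $a\in\mathcal G$.

Condition 2 is the usual spectral condition with the frequency of $a$ folded in. Suppose $a$ occurs $f_a$ times per tree on average, and the cross-moment matrix averaged over all occurrences has $m$-th singular value $\sigma'$. Weyl's inequality gives

$$2N\,\sigma_m(\Omega^a)\ge f_a\sigma'-\mathbf E(\text{number of nodes}-2N)_+ .$$

No condition is placed on pre-terminals, or on how rare a state outside $\mathcal G$ may be.

## 5 Stack Form of the Inside Computation

Add a symbol START with one state and rules $\mathrm{START}\to a(h)\,\#$ of probability $\pi(a,h)$. Here $\#$ is a new pre-terminal emitting a dummy word. Orders are unchanged. Give START level 0, and put $\mathcal G^+=\mathcal G\cup\{\mathrm{START}\}$ and $L=2N+1$.

**Prefixes.** An *entry* is a label with a level. The level is 0 for labels in $\mathcal P\cup\mathcal G^+$, and lies in $[s]$ otherwise.

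A *move* at a pre-terminal entry is a word. A move at any other entry is a pair of child entries, neither labelled START, with levels $k,k'$. We require $k*k'\le s$ if the parent is labelled in $\mathcal G^+$. Otherwise $k*k'$ must equal the parent's level. Each entry has at most $Y=K^{O(1)}$ moves.

Start with a stack holding one entry, labelled $a\in\mathcal G^+$. Repeatedly pop an entry, make a move at it, and push any children with the lower level on top (the left child on ties). A sequence $x$ of at most $L$ such moves is a *prefix* for $a$. We write $x^-$ for $x$ without its last move. A prefix is *complete* if its stack is empty. Complete prefixes correspond exactly to trees rooted at $a$ with at most $L$ nodes and order at most $s$.

A prefix describes a partial tree whose holes are the stack entries. A tree *matches* the prefix if it results from filling the holes. It *agrees* with the prefix if, in addition, every filler has the announced level. Define the inside vector

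$$\alpha_h(x)=\Pr(\text{a tree generated from }a(h)\text{ agrees with }x).$$

**Outlines.** Let $v$ be a $\mathcal G^+$-node expanded in $x$. The moves in its subtree are consecutive and form a prefix $x^v$. The *segments* of $x$ are the initial parts of the sequences $x^v$, including the empty ones.

An *abridgment* of $x$ replaces some disjoint sequences $x^v$, with $v$ below the root, by a symbol $\square$ that simply pops the stack. The *outline* of $x$ does this for all topmost such $v$. The sequences $x^1,\dots,x^r$ that it replaces are the *inputs* of $x$. Every input is shorter than $x$, and only the last can be incomplete.

In matching or agreeing with an abridgment $f$, the subtrees at the $\square$-nodes are unrestricted. Define

$$F_f(v_1,\dots,v_r)_h=\sum_{h_1,\dots,h_r}\Pr_{a(h)}(\text{agreement with }f,\ \square\text{-states }h_1,\dots,h_r)\prod_l (v_l)_{h_l}.$$

Levels above a $\mathcal G$-node do not depend on what lies below it. So if $f$ is the outline of $x$, then $\alpha(x)=F_f(\alpha(x^1),\dots,\alpha(x^r))$.

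**Lemma 1.**

1. A stack reached by an outline has at most $s+1$ entries. At most $s$ have positive level, and at most two have level 0.
2. A tree matches at most $K^{O(s)}$ outlines, and they can be listed in time $K^{O(s)}$.
3. A tree agrees with at most one outline of each length. It agrees with at most one abridgment of each length and each set of $\square$-positions. This holds for derivations from any starting entry.

*Proof:* See Section 9.1.

In particular, $\sum_y\alpha(xy)\le\alpha(x)$ entrywise.

## 6 Estimating the Model

### 6.1 Random Variables and Features

Append to $\phi$ indicators of the root's level in $\{0,\dots,s\}$ and, for one-word trees, of the word. Append to $\psi$ a coordinate $\psi_0=1$. Both maps now have norm at most 2. We keep the names $d,I^a,\Omega^a$. An example for START is a whole tree, with all original feature coordinates set to zero.

For $a\in\mathcal G^+$, let $\mu^a_h$ be the probability that an example is non-void and has state $h$. Let $J^a$ have columns $\mathbf E[\psi(O)[[\text{state}=h]]]$. Then $\Omega^a=I^a(J^a)^\top$.

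With the original features, $\|I^a\|\le\sqrt m$, $\|J^a\|\le1$, and column $h$ of $J^a$ has norm at most $\mu^a_h$. Condition 2 therefore gives

$$\sigma_m(I^a)\ge\sigma,\qquad\sigma_m(J^a)\ge\sigma/\sqrt m,\qquad\mu^a_h\ge\sigma/\sqrt m.\tag{1}$$

Appending coordinates preserves (1) and both conditions. For START, (1) and Condition 2 hold with 1 in place of $m$.

Put $P(x)=\langle\mu^a,\alpha(x)\rangle$. By (1), $\|\alpha(x)\|_\infty\le\sqrt m\,P(x)/\sigma$. For a complete START prefix, $P(x)$ is the probability of the corresponding tree.

### 6.2 Least-Squares Charts

For each $a\in\mathcal G^+$, the model stores an estimate $\hat\Omega^a$ and positive definite matrices $H^{a,1},\dots,H^{a,L}$. We drop superscripts when they are clear. Let $\omega_j$ and $\hat\omega_j$ be the columns of $\Omega$ and $\hat\Omega$. Let $\Pi$ project onto the left singular vectors of $\hat\Omega$ with singular value at least $\sigma/2$.

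By induction on $|x|$ we define a number $q(x)$, which estimates $P(x)$, and a vector $\gamma(x)\in\mathbb R^d$, for which $I^\top\gamma(x)$ estimates $\alpha(x)$. For the empty prefix, $q=1$.

Let $x$ have length $k\ge1$ and $q(x^-)>0$. Let its outline $f$ pass through the stacks $S_0,\dots,S_{|f|}$. Write $V_S=(\mathbb R^d)^{\otimes|S|}$, with the top entry first and $V_\emptyset=\mathbb R$.

**Definition 3.** A *chart* for $x$ is a sequence $c_i\in V_{S_i}$, $0\le i\le|f|$, such that

$$c_{i-1}=\gamma(x^l)\otimes c_i\quad\text{whenever }f_i\text{ is the }\square\text{ replacing }x^l.\tag{2}$$

It is *null* if $c_{|f|}=0$. It is *terminal* if $c_{|f|}$ is the tensor product of the unit vectors selecting the announced levels of the entries of $S_{|f|}$. An empty product is 1.

Let $W=\bigoplus_{(S,y)}(V_S\oplus V_{Sy})$, over outline stacks $S$ and moves $y$ made from them in outlines. Here $Sy$ is the resulting stack. The dimension of $W$ is $D=K^{O(s)}$.

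If $f_i$ is a move, let $o_i$ be the part of $x$ before it. Let $z_i(c)\in W$ equal $(c_{i-1},-c_i)$ in block $(S_{i-1},f_i)$, and zero elsewhere. Sums over $i$ always range over these move steps. With $H=H^{a,k}$, set

$$\|c\|_x^2=\sum_i q(o_i)^2\,z_i(c)^\top Hz_i(c).$$

This form is positive definite on null charts. Let $\hat c$ be the terminal chart minimizing it. With $A=4K/\sigma^2$, define

$$\gamma(x)=\Pi\hat c_0\cdot[[\,\|\Pi\hat c_0\|\le2A\,q(x^-)\,]],\qquad\hat P(x)=\langle\hat\omega_0,\gamma(x)\rangle_+,\tag{3}$$

$$q(x)=\hat P(x)\,\min\Big\{1,\ \frac{q(x^-)}{\sum_y\hat P(x^-y)}\Big\}.\tag{4}$$

If $q(x^-)=0$, set $\gamma(x)=0$. If $\hat P(x)=0$, set $q(x)=0$. Then always $\sum_yq(xy)\le q(x)$.

Computing $q(x)$ and $\gamma(x)$ involves only the segments of $x$ and their one-move extensions. It therefore takes $K^{O(1)}$ least-squares problems of size $K^{O(s)}$.

### 6.3 Observable Test Matrices

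Define the *width*

$$g_j(x)=\max\{\langle\hat\omega_j,c_0\rangle:\ c\text{ null},\ \|c\|_x\le1\}.$$

Let $c^{j,x}$ be a maximizer, found by solving a linear system. We will choose $H$ to make the widths small on average.

Let $o$ be a prefix with outline $f$, all of whose inputs $t_1,\dots,t_r$ are complete. If $T$ matches $f$, let $T_1,\dots,T_r$ be its subtrees at the $\square$-nodes, and let $\Phi_f(T)$ be the tensor product of $\phi$ over its subtrees at the holes. Otherwise let $\Phi_f(T)=0$. Put

$$X_l=[[T_l=t_l]],\qquad\tilde X_l=\langle\gamma(t_l),\phi(T_l)\rangle,$$

and, for $U\subseteq[r]$,

$$u_j^U(o)=\mathbf E\Big[\psi_j(O)\,\Phi_f(T)\prod_{l\in U}(\tilde X_l-X_l)\prod_{l\notin U}X_l\Big].$$

The full sum $\tilde u_j=\sum_Uu_j^U$ carries the weight $\prod_l\tilde X_l$, which fits constraint (2). Its variance can be exponentially large, so we estimate the truncation $\bar u_j=\sum_{|U|\le3}u_j^U$.

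For an outline move $y$ following $o$, let $\bar w_j(o,y)=(\bar u_j(o),\bar u_j(oy))$, placed in the corresponding block of $W$. Define $\tilde w_j$ from $\tilde u_j$ in the same way. The *test matrix* for $a,k,H$ is

$$\Gamma=\sum_j\ \sum_{|x|=k,\ q(x^-)>0}q(x^-)\sum_i\bar w_j(o_i,f_i)\,\big(H^{1/2}z_i(c^{j,x})\big)^\top.\tag{5}$$

The last factor plays the role of an outside feature.

**Lemma 2.** From one example, in time $K^{O(s)}$, one can compute a random matrix with mean $\Gamma$ and Frobenius norm at most $B$, where $B\lesssim1$.

*Proof:* See Section 9.1.

## 7 Deriving Empirical Estimates

Figure 1 gives the algorithm.

> **Inputs:** training trees; $\phi,\psi,\mathcal G,N,s,K,\sigma$; a tolerance $\eta$; a batch size $M_0$.
>
> **Step 1 (SVD).** For each $a\in\mathcal G^+$, compute $\hat\Omega^a$ from $M_0$ examples, and compute $\Pi^a$.
>
> **Step 2 (Tests).** For $k=1,\dots,L$, and for each $a\in\mathcal G^+$:
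>
> 1. Set $H=\eta^2\,\mathrm{Id}$.
> 2. Average the matrices of Lemma 2 over $M_0$ fresh examples to get $\hat\Gamma$.
> 3. If $\|H^{-1/2}\hat\Gamma\|>1$, replace $H$ by $H+\hat\Gamma\hat\Gamma^\top$ and return to 2. Otherwise store $H^{a,k}=H$.
>
> **Output:** $\hat p(t)=q(x)$, where $x$ is the complete START prefix of $t$.

*Figure 1: The learning algorithm.*

**Theorem 1.** Assume Conditions 1 and 2, and let $\epsilon,\delta\in(0,1)$. With $\eta$ and $M_0$ as in Section 9.4, the algorithm uses at most

$$K^{O(s)}\,\sigma^{-O(1)}\,\xi^{-4s}\,\epsilon^{-4}\,\log^{O(1)}\frac{2}{\epsilon\xi\delta}$$

i.i.d. trees and operations. With probability at least $1-\delta$,

$$\sum_{t\in\mathcal T_{N,s}}|\hat p(t)-p(t)|\le\epsilon.$$

If $\mathcal G=\emptyset$, the factor $\xi^{-4s}$ improves to $\xi^{-2s}$. The output $\hat p$ is a sub-probability distribution that can be evaluated and sampled in time $K^{O(s)}$.

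*Proof:* See Sections 9.2–9.4.

By Markov's inequality, $|\hat p(t)/p(t)-1|\le\sqrt\epsilon$ on $\mathcal T_{N,s}$, except on trees of total probability at most $\sqrt\epsilon$.

For the converse, let $\mathrm{LPN}_\kappa$ be the problem of finding $\theta\in\{0,1\}^\kappa$ from samples $(u,\langle u,\theta\rangle\oplus e)$. Here $u$ is uniform and $e$ is an independent Bernoulli$(1/8)$ bit.

**Theorem 2.** Let $\kappa,s\ge1$ and $N=2^{s-1}(\kappa+2)$, and let $1/\xi\ge2N$ be an integer. There are L-PCFGs $p_\theta$, for $\theta\in\{0,1\}^\kappa$, with $m=4$, $K=O(N^2)$ and a common map $\phi$. They are supported on $\mathcal T_{N,s}$ and satisfy Condition 1 with $\mathcal G=\emptyset$.

Suppose a learner uses $M\le(2N\xi)^{-2s}/8$ trees and, for every $\theta$, attains $L_1$ error at most $1/20$ with probability at least $3/4$. Then $\mathrm{LPN}_\kappa$ can be solved with probability at least $1/3$. The solver uses one run of the learner, $O(\kappa\log2\kappa)$ evaluations of its output, and $\mathrm{poly}(N,M,\log(1/\xi))$ further time.

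*Proof:* See Section 9.5.

Suppose LPN has no polynomial-time algorithm. Fix $s$, $C$ and $c>0$, and let $1/\xi$ be a large power of $N$. Theorem 2 then shows that no learner running in time $\mathrm{poly}(K,1/\xi)$ succeeds with $K^C\xi^{-2s+c}$ trees. In particular, no single polynomial bound holds for all $s$.

## 8 Discussion

The order is small in natural cases. If outside features are available for all non-head in-terminal children, then $s=1$. Symbols that occur only as heads, such as those introduced by head-outward binarization, then need none. Even with $\mathcal G=\emptyset$, Tanaka-Ishii and Tanaka (2023) report typical Strahler numbers of 2 or 3, in our convention, for binarized dependency treebanks.

The gain over Cohen et al. (2012, 2014) lies in the class of grammars covered. When $\mathcal G=\mathcal I$, their estimator is much cheaper and depends on $\epsilon^{-2}$ rather than $\epsilon^{-4}$. Our guarantee is in $L_1$, like that of the 2014 paper, and does not bound the relative error of every tree. Our estimate is also not multilinear, so we claim no algorithm for the span marginals of an unparsed sentence. For non-empty $\mathcal G$, we do not know whether $4s$ can be lowered to $2s$.

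## 9 Proofs

### 9.1 Proofs of Lemmas 1 and 2

*Lemma 1, part 1.* Treat the root as having level $k*k'\le s$. We claim that an entry at height $i$ has level at most $s+1-i$, and that levels do not increase towards the top. Expanding an entry of level $k$ leaves a child of level at most $k$ in its place. Above it goes a child of no greater level, which is at most $k-1$. Both properties persist, and the first two bounds follow. Just before a push, all remaining entries have positive level. This gives the third bound.

*Part 2.* The partial tree of an outline has at most $L+s+1$ nodes. Given $T$, it is determined by the pre-order indices, within the partial tree, of its at most $s+1$ holes. The levels of the holes then determine all other levels, and so the sequence of moves.

*Part 3.* If $T$ agrees with an abridgment, then all announced levels are the true ones, by induction from the holes upwards. So $T$ determines each successive move. In an outline, the positions of $\square$ are forced as well. ∎

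*Lemma 2.* Multiplying out the differences writes the weight in $\bar u_j$ as

$$\sum_{|U|\le3}k_U\prod_{l\in U}\tilde X_l\prod_{l\notin U}X_l,$$

with known integers $|k_U|\le(L+1)^3$. Group the terms of (5) by $o=o_i$. Given $(O,T)$, loop over $j$, over the outlines $f$ that $T$ matches, and over $U$. The remaining sums are handled as follows.

- For $l\notin U$, only $t_l=T_l$ contributes.
- For $l\in U$, choose a length uniformly in $[k-1]$. Generate all moves but the last with probabilities $q(xy)/q(x)$, and the last uniformly. A given $t_l$ is drawn with probability at least $q(t_l^-)/(LY)\ge\|\gamma(t_l)\|/(2ALY)$.
- The outline and inputs determine $o$. Extend it to length $k$ in the same way. A given $x$ is drawn with probability at least $q(x^-)/(Yq(o))$.

Use zero if a draw fails or does not correspond to a term of (5). Otherwise divide the sampled term by the probability of the draws. The result is unbiased.

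Each reweighted $\tilde X_l$ has absolute value at most $4ALY$, and there are at most three of them. The reweighted vector $q(x^-)H^{1/2}z_i$ has norm at most $Yq(o)\|H^{1/2}z_i\|\le Y$. Finally, $\|\Phi_f\|\le2^{s+1}$, and the loop has $K^{O(s)}$ terms. ∎

### 9.2 The Error Introduced at One Stage

Each update in Figure 1 at least doubles $\det H$ and adds at most $B^2$ to its trace. After $u$ updates, the AM–GM inequality gives $2^{u/D}\le1+(u/D)B^2/\eta^2$. Hence every loop ends within $\rho\lesssim\log(2/\eta)$ rounds.

Until Section 9.4, assume that $\eta<\sigma/2$. Assume also that every $\hat\Omega$ and $\hat\Gamma$ is within $\eta$ of its mean in Frobenius norm.

For a non-empty prefix $x$ with outline $f$, define

$$\hat\alpha(x)=I^\top\gamma(x),\qquad\tilde\alpha(x)=F_f(\hat\alpha(x^1),\dots,\hat\alpha(x^r)),\qquad\Delta(x)=\hat\alpha(x)-\tilde\alpha(x).$$

Thus $\tilde\alpha$ applies the true grammar to the estimated inputs, and $\Delta$ is the newly introduced error. Let

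$$\zeta_k=\max_{a\in\mathcal G}\sum_{1\le|x|\le k}\|\hat\alpha(x)-\alpha(x)\|_\infty,$$

where the sum is over prefixes for $a$. Set $\zeta_k=0$ if $\mathcal G=\emptyset$.

In this subsection fix $a$ and $k$, write $\zeta=\zeta_{k-1}$, and assume $L\zeta\le1$. Sums over $x$ range over prefixes for $a$ of length $k$ with $q(x^-)>0$.

**Lemma 3.** Each such $x$ has a terminal chart $c^*$ such that $c^*_0$ is the minimum-norm solution of $I^\top c_0^*=\tilde\alpha(x)$, and

$$\sum_x\|c^*\|_x\lesssim\sqrt\rho\,\eta\,\xi^{-s}.$$

*Proof:* Working bottom-up, assign a vector $v_e$ to each entry $e$ of the outline. Write $\tilde\alpha_e=I^\top v_e$, using the matrix $I$ of its label.

- If $e$ is never popped, $v_e$ selects its level indicator.
- If $e$ is popped by the $\square$ replacing $x^l$, then $v_e=\gamma(x^l)$.
- If $e$ emits a word, $v_e$ selects that word's indicator.
- If $e$ has children $e',e''$ under the rule $b\to b'b''$, then $v_e$ is the minimum-norm vector with
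$$\tilde\alpha_e(h)=\sum_{h',h''}p(b(h)\to b'(h')b''(h''))\,\tilde\alpha_{e'}(h')\,\tilde\alpha_{e''}(h'').$$
It exists by Condition 1 or (1).

Set $c_i^*=\bigotimes_{e\in S_i}v_e$. This chart is terminal, and at the root $\tilde\alpha_e=\tilde\alpha(x)$.

*Orthogonality.* Take any pair $(o,y)$ in the same block as $z_i(c^*)$. The subtrees at the holes are independent given their states. Hence $u_j^U(o)=(\bigotimes I)\beta$ for a real vector $\beta$ indexed by the states of the holes. The vector $u_j^U(oy)$ has the same form, with $\beta$ pushed through the rule probabilities of $y$. By the construction of $v_e$,

$$\langle u_j^U(o),c^*_{i-1}\rangle=\langle u_j^U(oy),c_i^*\rangle.$$

So $z=z_i(c^*)$ is orthogonal to every $\bar w_j(o,y)$, and $\Gamma^\top z=0$ in every round. It follows that $\|\hat\Gamma^\top z\|\le\eta\|z\|$ and $z^\top Hz\le\rho\eta^2\|z\|^2$. Therefore

$$\|c^*\|_x\le\sqrt\rho\,\eta\sum_iq(o_i)\big(\|c^*_{i-1}\|+\|c_i^*\|\big).\tag{6}$$

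*Summation.* Fix $o=o_i$, with stack $S$. The rest of $x$ is determined by its parts $x_e$ below the entries $e\in S$. Each $v_e$ depends only on $x_e$. So the sum of $\|c_{i-1}^*\|$ over continuations of $o$ is at most $\prod_{e\in S}\sum_{x_e}\|v_e\|$.

For each state $h$, the values $|\hat\alpha_h|$ sum to at most $1+\zeta$ over complete inputs. They sum to at most $L+\zeta$ over all inputs. By Lemma 1(3), an entry expanded by a binary move satisfies

$$\sum_{x_e}\|\tilde\alpha_e\|_1\le mL(L+\zeta)(1+\zeta)^L=K^{O(1)}.$$

Thus $\sum_{x_e}\|v_e\|\le K^{O(1)}/\xi$ for entries of positive level. For entries of level 0, the sum is at most $K^{O(1)}\sigma^{-2}$, by (1) and (3). By Lemma 1(1), the product is $\lesssim\xi^{-s}$.

The same argument applies to $c_i^*$, after summing over the move $f_i$. Since $\sum_oq(o)\le L+1$, summing (6) proves the lemma. ∎

**Lemma 4.** For the stored matrix $H$,

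$$\sum_xq(x^-)\sum_jg_j(x)\lesssim1+\zeta^4/\eta.$$

*Proof:* Let $c$ be a null chart. For consecutive move steps $i<i'$, constraint (2) gives

$$\langle\tilde u_j(o_if_i),c_i\rangle=\langle\tilde u_j(o_{i'}),c_{i'-1}\rangle.$$

At the last move step $c_i=0$, and on the empty prefix $\tilde u_j=\omega_j$. So the following sum telescopes:

$$\sum_i\langle\tilde w_j(o_i,f_i),z_i(c)\rangle=\langle\omega_j,c_0\rangle.\tag{7}$$

For $c=c^{j,x}$, the bound $H\succeq\eta^2\mathrm{Id}$ gives $\|z_i(c)\|\le1/(\eta q(o_i))$. In particular $\|c_0\|\le1/\eta$, so $g_j(x)\le\langle\omega_j,c_0\rangle+1$.

Multiply (7) by $q(x^-)$ and sum over $j$ and $x$. The values $q(x^-)$ sum to at most $Yq(o)$ over the extensions of any $o$. Comparing with (5), we get

$$\sum_{j,x}q(x^-)g_j(x)\le\operatorname{tr}(H^{-1/2}\Gamma)+K^{O(1)}+\frac Y\eta\sum_{j,o,y}\|\tilde w_j(o,y)-\bar w_j(o,y)\|.$$

The stopping rule gives $\|H^{-1/2}\Gamma\|\le2$, so the trace is at most $2D$.

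It remains to bound the last sum. Given the state $h$ at the $l$-th $\square$, the mean of $X_l$ is $\alpha_h(t_l)$. The mean of $\tilde X_l-X_l$ is $\hat\alpha_h(t_l)-\alpha_h(t_l)$. For a fixed outline $f$, conditional independence therefore gives

$$\sum_{t_1,\dots,t_r}\|u_j^U(o)\|\le2^{s+1}\zeta^{|U|}\Pr(T\text{ matches }f).$$

Now $\sum_{|U|\ge4}\zeta^{|U|}\le(L\zeta)^4$. By Lemma 1(2), $\sum_f\Pr(T\text{ matches }f)\le K^{O(s)}$. So the last sum is $\lesssim\zeta^4$. ∎

We next identify the prefixes on which the clipping in (3) is harmless.

**Definition 4.** A prefix $x$ with $|x|<L$ *passes* if

$$q(x)\ge P(x)/2\qquad\text{and}\qquad\|\tilde\alpha(xy)-\alpha(xy)\|_\infty\le P(x)\ \text{ for all moves }y.$$

It is *safe* if all its segments pass. A non-empty prefix $x$ is *clean* if $x^-$ is safe.

Empty prefixes pass, because a one-move prefix has no inputs. Segments of segments are segments. It follows that non-empty safe prefixes are clean, and that non-empty segments of clean prefixes are clean.

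**Lemma 5.**

$$\sum_{x\text{ clean},\ |x|=k}\|\Delta(x)\|_\infty\lesssim\big(\sqrt\rho\,\xi^{-s}(\eta+\zeta^4)\big)^{1/2}.$$

*Proof:* Let $x$ be clean, and write $q=q(x^-)$. Since $x^-$ passes,

$$\|\tilde\alpha(x)\|_\infty\le(\sqrt m/\sigma+1)P(x^-)\le4\sqrt m\,q/\sigma.$$

If $q=0$, then $\Delta(x)=0$. Otherwise $\|c_0^*\|\le Aq$, by (1).

The chart $\hat c-c^*$ is null, and $\hat c$ is orthogonal to all null charts. So $\|\hat c-c^*\|_x\le\|c^*\|_x$. Hence

$$\|\Pi(\hat c_0-c_0^*)\|\le\frac2\sigma\|\hat\Omega^\top(\hat c_0-c_0^*)\|\le\frac2\sigma\|c^*\|_x\sum_jg_j(x)=:\tau(x).$$

If (3) clips $\gamma(x)$ to zero, then $\tau(x)>Aq\ge\|\Pi c_0^*\|$. Whether or not it clips,

$$\|\gamma(x)-\Pi c_0^*\|\le\min\{\tau(x),3Aq\}\le\sqrt{3Aq\,\tau(x)}.$$

Every non-zero singular value of $\Omega$ is at least $\sigma$. By Weyl's inequality, the singular values of $\hat\Omega$ discarded by $\Pi$ are at most $\eta$. So $\|\Omega^\top(\mathrm{Id}-\Pi)\|\le2\eta$. Since $\Omega^\top=JI^\top$, (1) gives $\|I^\top(\mathrm{Id}-\Pi)\|\lesssim\eta$. Thus

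$$\|\Delta(x)\|_\infty\lesssim\sqrt{q\,\tau(x)}+\eta q.$$

Sum over $x$, and apply Cauchy–Schwarz with Lemmas 3 and 4. ∎

### 9.3 Propagation of Errors

The hidden constant in the next lemma depends neither on $k$ nor on how deeply the pieces are nested.

**Lemma 6.** Let $\eta\le\lambda\le1/L$. Suppose that, for every $a\in\mathcal G^+$,

$$\sum_{x\text{ clean},\ |x|\le k}\|\Delta(x)\|_\infty\le\lambda.$$

Then, for every $a\in\mathcal G^+$,

$$\sum_{1\le|x|\le k}\big(\|\hat\alpha(x)-\alpha(x)\|_\infty+|q(x)-P(x)|\big)\lesssim\lambda.$$

*Proof:* All prefixes below have length at most $k$.

*Step 1: inside vectors.* Substitute $\hat\alpha=\tilde\alpha+\Delta$ repeatedly into the definition of $\tilde\alpha$. Multilinearity gives

$$\tilde\alpha(x)-\alpha(x)=\sum_{V\ne\emptyset}F_{x/V}\big((\Delta(x^v))_{v\in V}\big).$$

Here $V$ ranges over antichains of expanded $\mathcal G$-nodes below the root, and $x/V$ is the corresponding abridgment. If the inputs of $x$ are clean, then so is every $x^v$ in this formula.

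Sum absolute values over such $x$. Group the terms by the length of $x/V$ and its set of $\square$-positions. By Lemma 1(3), a group with $r$ such positions contributes at most $\lambda^r$ to each coordinate. Hence

$$\sum_{x\text{ with clean inputs}}\|\tilde\alpha(x)-\alpha(x)\|_\infty\le mL\big((1+\lambda)^L-1\big)\lesssim\lambda.\tag{8}$$

It follows that $\sum_{x\text{ clean}}\|\hat\alpha(x)-\alpha(x)\|_\infty\lesssim\lambda$.

*Step 2: probabilities.* Since $\omega_0=I\mu$, we have $|\hat P-P|\le\|\hat\alpha-\alpha\|_\infty+\eta\|\gamma\|$. By (3) and Step 1, $|\hat P-P|$ sums to $\lesssim\lambda$ over clean prefixes.

Equation (4) gives $q\le\hat P$. Together with $\sum_yP(xy)\le P(x)$, it also gives

$$\sum_y(P(xy)-q(xy))_+\le(P(x)-q(x))_++2\sum_y|\hat P(xy)-P(xy)|.$$

Sum this over the safe $x$ of each length, starting from the empty prefix, where $P\le q$. We obtain

$$\sum_{x\text{ clean}}|q(x)-P(x)|\lesssim\lambda.\tag{9}$$

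*Step 3: the remaining prefixes.* Call $x$ *critical* if $|x|<k$, it does not pass, and all its proper segments pass. A critical $x$ is clean, and every $xy$ has clean inputs. Its failure to pass implies

$$P(x)\le2|q(x)-P(x)|+\sum_y\|\tilde\alpha(xy)-\alpha(xy)\|_\infty.$$

By (8), (9) and (1), $\sum_{x\text{ critical}}\|\alpha(x)\|_\infty\lesssim\lambda$ for every root label.

Let $\mathcal U$ be the set of clean but unsafe prefixes of length less than $k$. No member extends another, so their agreement events are disjoint. Each member contains a critical segment, namely a shortest segment that does not pass.

That segment starts at one of at most $L$ steps. Given the earlier moves and the state of its root, the subtree there is generated afresh. A union bound over starting steps gives $\sum_{x\in\mathcal U}P(x)\lesssim\lambda$. By (9), also $\sum_{x\in\mathcal U}q(x)\lesssim\lambda$.

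If $x$ is non-empty and not clean, then $x^-$ equals or extends a member of $\mathcal U$. Neither $P$ nor $q$ gains total mass under extension. So $P(x^-)+q(x^-)$ sums to $\lesssim\lambda$ over these $x$. For each of them, $\|\hat\alpha(x)\|_\infty$, $\|\alpha(x)\|_\infty$, $q(x)$ and $P(x)$ are all $\lesssim P(x^-)+q(x^-)$. ∎

### 9.4 Proof of Theorem 1

Choose $Q=K^{Cs}\sigma^{-C}\ge2L/\sigma$ so that the bound in Lemma 6 is at most $Q\lambda$, and the bound in Lemma 5 is at most

$$\frac QL\Big(\xi^{-s}(\eta+\zeta^4)\log\frac2\eta\Big)^{1/2}.$$

For a large absolute constant $C'$, set

$$R=C'Q^4\log\frac2{\epsilon\xi},\qquad\lambda=\frac{\epsilon\,\xi^{s/2}}R,\qquad\eta=\frac{\lambda^2\xi^s}R.$$

Then $\eta\le\lambda$, $\eta<\sigma/2$ and $Q\lambda\le\min\{\epsilon,1/L\}$. Since $\log(2/\eta)=O(s\log(2/(\epsilon\xi))+\log R)$, we also have

$$Q^2\xi^{-s}\big(\eta+(Q\lambda)^4\big)\log\frac2\eta\le\lambda^2\Big(\frac{Q^2}R+\frac{Q^6}{R^2}\Big)\log\frac2\eta\le\lambda^2.\tag{10}$$

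We claim that, for every $a$ and $k$, the sum in Lemma 5 is at most $\lambda/L$. Suppose this holds for all lengths below $k$. Lemma 6 gives $\zeta_{k-1}\le Q\lambda\le1/L$. Lemma 5 and (10) then give the claim for $k$. Applying Lemma 6 to START with $k=L$ bounds the $L_1$ error by $Q\lambda\le\epsilon$.

If $\mathcal G=\emptyset$, then $\zeta=0$, and the fourth-power term in (10) is absent. We may then take $\lambda=\epsilon/R$.

It remains to ensure the accuracy assumed in Section 9.2. The algorithm forms at most $n_0=|\mathcal G^+|(L\rho+1)$ averages. Given the past, each is an average of i.i.d. matrices of Frobenius norm at most $B'=\max(B,4)$. Its expected Frobenius error is at most $B'/\sqrt{M_0}$. By McDiarmid's inequality, the choice

$$M_0=\Big\lceil (B'/\eta)^2\big(1+\sqrt{2\ln(n_0/\delta)}\big)^2\Big\rceil$$

makes each error at most $\eta$, except with probability $\delta/n_0$.

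The algorithm uses at most $n_0M_0$ trees and spends $K^{O(s)}$ operations on each. We have $\eta=\epsilon^2\xi^{2s}/R^3$ in general, and $\eta=\epsilon^2\xi^s/R^3$ if $\mathcal G=\emptyset$. This gives both bounds. To sample from $\hat p$, start at START and draw moves with probabilities $q(xy)/q(x)$. ∎

### 9.5 Proof of Theorem 2

*The grammars.* Put $\nu=1/(2N)$ and $b=2N\xi\le1$. Two pre-terminals $[0]$ and $[1]$ emit their own bit. The in-terminals are $A_1,\dots,A_{s-1}$ and $E_1,\dots,E_{\kappa+1}$. We write $A_s=E_1$.

A state is a pair $(v,r)$ of a *value* bit and a *spare* bit. Every node receives a fresh uniform spare bit. The root is $A_1$, with a Bernoulli$(1/8)$ value.

Every in-terminal other than $E_{\kappa+1}$ *stops early* with probability $\nu$. It then rewrites as $[v'][r']$, where the report $(v',r')$ equals $(v,r)$ with probability $b$ and is uniform otherwise. The other rules are:

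- $A_i\to A_{i+1}A_{i+1}$ for $i<s$, with child values $r$ and $v\oplus r$;
- $E_i\to[u]\,E_{i+1}$ for $i\le\kappa$, with $u$ uniform and value $v\oplus u\theta_i$ at $E_{i+1}$;
- $E_{\kappa+1}\to[v][r]$.

Children's states are independent given the rule and the parent's state. So these grammars have the factored form of Cohen et al. (2012). All their trees lie in $\mathcal T_{N,s}$.

Let $\phi$ indicate the pair of labels of the root's children. The four stopping rows of $I^a$ form the matrix $\nu(b\,\mathrm{Id}+(1-b)\mathbf 1\mathbf 1^\top/4)$, whose least singular value is $\nu b=\xi$. For $E_{\kappa+1}$ they form the identity. So Condition 1 holds.

*The law of the words.* The shape of a tree is independent of $\theta$. Fix a shape with $j$ early stops. Call each subtree rooted at $E_1$ a *chain*. Let $U\in\{0,1\}^\kappa$ be the XOR over chains of their vectors of bits $u$, padded with zeros. Let $V$ be the XOR of all reported value bits, including those at $E_{\kappa+1}$.

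Condition on the root value and the bits $u$. The true values at the stopping nodes are an injective affine function of the spare bits at the splitting nodes, of which there is one fewer. Their XOR equals the root value plus $\langle\theta,U\rangle$. So they are uniform subject to this one constraint. The reported spare bits are independent and uniform. Hence the words have density

$$1+\tfrac34\,b^j(-1)^{V+\langle\theta,U\rangle}\tag{11}$$

with respect to the uniform distribution.

*Simulation.* Draw a shape and fill it with uniform bits. There are three cases.

1. Some chain reaches $E_{\kappa+1}$. Take an LPN sample $(u^*,y)$. Change that chain's bits so that $U=u^*$. Change its reported value so that $V$ equals $y$ plus an independent bit $e'$ with $\mathbf E(-1)^{e'}=b^j$. This reproduces (11) exactly.
2. No bit $u$ is emitted. Then $U=0$, and (11) can be sampled without knowing $\theta$.
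3. Otherwise, leave the bits uniform.

In case 3, some chain emits a bit and then stops early. The path from the root to this chain has $s-1$ sibling subtrees. None of them contains a finished chain, so each contains an early stop. Hence $j\ge s$.

So the $\chi^2$-divergence of (11) from uniform is at most $b^{2s}$ in case 3. The KL divergence of a true tree from a simulated tree is therefore at most $b^{2s}$. By Pinsker's inequality, $M\le b^{-2s}/8$ simulated trees are within total variation $1/4$ of $M$ true trees. The learner succeeds on them with probability at least $1/2$.

*Recovery.* The shape with no early stop has probability at least $1-N\nu=1/2$. Pair its trees by flipping the last reported value bit, and let $Z$ be the number of pairs. By (11), the member with $V=\langle\theta,U\rangle$ is more probable by at least $3/(8Z)$. If the $L_1$ error is at most $1/20$, then $\hat p$ misorders or ties at most a $2/15$ fraction of the pairs.

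To guess $\langle\theta,u\rangle$, draw a uniform pair with $U=u$, and return $V$ for the member that $\hat p$ prefers. Take $u$ uniform, and let $u'$ be $u$ with bit $i$ flipped. The XOR of the guesses for $u$ and $u'$ equals $\theta_i$ with probability at least $11/15$. Majority votes over $O(\log2\kappa)$ trials per bit recover $\theta$ with probability at least $2/3$. The overall success probability is at least $1/3$. ∎
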